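# Counting and listing all local minimizers of sparse smooth functions in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $C^3$ function on $[-1,1]^n$, known through noisy evaluations, whose interaction graph has treewidth less than $w$. Suppose that its derivatives are bounded by $\kappa$ and that its interior local minimizers are nondegenerate with margin $\lambda$. There may be exponentially many of them. We give a deterministic algorithm that computes their exact number in time $(n\kappa/\lambda)^{O(w^2)}$ and lists them at the same cost per minimizer. Under the Exponential Time Hypothesis, bounded treewidth is necessary and the exponent $w^2$ is optimal, although approximate global minimization only needs the exponent $O(w)$. For optimal control problems with nonlinear discrete-time dynamics and obstacles, counting takes a number of operations linear in the horizon. An adaptive variant certifies a value of $\lambda$ by itself. After a small random perturbation of $f$, it runs with high probability in time polynomial in the expected number of local minimizers.

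## 1 Introduction

**Problem statement and regularity assumptions.** Let $\mathscr K=[-1,1]^n$ and $f\in C^3(\mathscr K)$. We write $\operatorname{locmin}(f)$ for the set of local minimizers of $f$ in the interior of $\mathscr K$. Safey El Din, Scholten and Trélat [17] studied the computation of this whole set when $f$ is given by a program $\Gamma$ that returns $f(x)$, at any rational $x$, up to any requested error. We keep their model. Time is measured in bit operations, and a call to $\Gamma$ is charged the length of its input and output.

Throughout, $|\cdot|$ is the maximum norm of a vector and the largest absolute row sum of a matrix, while $\|\cdot\|$ is the Euclidean or operator norm. We are given a positive integer $\kappa$ with $\|\mathrm d^jf\|\le\kappa$ for $j=1,2,3$. The *margin* of a point is
$$\mu_f(x)=\min\{1-|x|,\ \lambda_{\min}(\mathrm d^2f(x))\}.$$
Let $\operatorname{locmin}_\lambda(f)$ be the set of critical points with margin at least $\lambda$; as an input, $\lambda$ is the reciprocal of a positive integer. We call $f$ *$\lambda$-nondegenerate* if $\operatorname{locmin}(f)=\operatorname{locmin}_\lambda(f)$. This is the Hessian hypothesis of [17], together with a distance to the boundary. Without the latter, evaluations of bounded accuracy cannot tell a minimizer just inside $\mathscr K$ from one just outside. Nothing is assumed about the other critical points.

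The algorithm of [17] replaces $f$ by a polynomial of degree $D$ and solves a system with Bézout number $(D-1)^n$. Its complexity is analyzed for fixed $n$. The optimal control problems that motivate it have many unknowns once time is discretized, but each unknown interacts with few others. Example 6 of [17] observes that the method does not benefit from such structure.

The *interaction graph* of $f$ joins $i\ne j$ when $\partial_i\partial_jf\not\equiv0$. A *decomposition of width $w$* is a tree $\mathcal T$ whose nodes carry *bags* $B_t$ of at most $w$ indices. Each index and each edge must lie in a bag, and the nodes containing a given index must form a subtree. The least possible $w$ is the treewidth plus one. For example, $\sum_i f_i(x_i,x_{i+1})$ has width $2$ and can have $2^n$ local minimizers. A decomposition is part of the input.

**Problem 1.** For bounded $w$, compute the exact number of local minimizers of $f$ in time polynomial in $n$, and approximate each of them exactly once in polynomial time per minimizer.

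**Overall methodology.** Dynamic programming on $\mathcal T$ can describe the points of a fine grid that are approximate minimizers. However, each true minimizer is surrounded by a cluster of such points, of exponential and variable size. The coordinates of the minimizers may also be so densely spread that every cut of an axis meets some cluster. Counting grid points or cells therefore does not count minimizers.

We give each grid point a weight in $\{-1,0,1\}$, a discrete Jacobian determinant formed from the signs of the partial derivatives. The total weight of a cluster is a Brouwer degree, equal to $1$. Each partial derivative is read on its own staggered subgrid. This reduces the determinant to one signed product, which dynamic programming can sum. Saddles are discarded by a Cholesky factorization with rounding. Its $w\times w$ Schur complements account for the exponent $w^2$.

**Main results.** Put $Q=2n\kappa/\lambda$. All constants in $O(\cdot)$ are absolute.

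**Theorem 1.** *There are deterministic algorithms which, given $\Gamma,\kappa,\lambda$ and a decomposition of width $w$, do the following.*

*(a) If $\operatorname{locmin}_{\lambda/2}(f)=\operatorname{locmin}_\lambda(f)$, in particular if $f$ is $\lambda$-nondegenerate, they return the exact cardinality of this set in time $Q^{O(w^2)}$.*

*(b) With no assumption on the critical points, they determine a set $\mathscr Z$ with $\operatorname{locmin}_\lambda(f)\subset\mathscr Z\subset\operatorname{locmin}_{\lambda/2}(f)$. Given $k\ge1$ and $\varepsilon\in(0,1)$, they return $\varepsilon$-approximations of $\min(k,\#\mathscr Z)$ distinct elements of $\mathscr Z$ in time $k\,Q^{O(w^2)}\log^{O(1)}(2/\varepsilon)$.*

We make three comments. First, the count may have order $n$ digits, yet it is obtained from $Q^{O(w)}$ values of $f$, each known to $O(\log Q)$ binary places. Second, doubling $k$ lists all of $\mathscr Z$ in time linear in $\#\mathscr Z+1$. Third, we have not optimized the constants or implemented the algorithms.

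Both the structural hypothesis and the exponent are optimal under the Exponential Time Hypothesis (ETH).

**Theorem 2.** *Assume ETH. Consider deciding whether $\operatorname{locmin}(f)\neq\emptyset$ for $\lambda$-nondegenerate Morse functions $f$.*

*(a) There is $c>0$ such that, for every fixed $w\ge3$, this cannot be done in time $O(Q^{cw^2})$ for functions of width $w$.*

*(b) Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. It cannot be done in time $Q^{O(1)}$ for functions whose interaction graph is contained in a given member of $\mathcal G$.*

The global minimum value can be approximated within $\varepsilon$ in time $(2n\kappa/\varepsilon)^{O(w)}$, by dynamic programming on a grid. Thus local minimizers have a strictly worse dependence on the width than the global minimum.

The adaptive algorithm of [17] estimates $\lambda$ heuristically. When $\kappa$ is known, $\lambda$ can be certified. Define
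$$\delta(f)=\min\Big\{1,\ \min_{x\in\mathscr K}\max\big(|\nabla f(x)|,|\mu_f(x)|\big)\Big\}.$$
This is positive for every Morse function without critical points on the boundary.

**Theorem 3.** *(a) Suppose $\delta(f)>0$. From $\Gamma$, $\kappa$ and the decomposition, one can compute $\lambda\ge\delta(f)/6$ such that $f$ is $\lambda$-nondegenerate, in time $(2n\kappa/\delta(f))^{O(w^2)}$.*

*(b) Let $f$ be any $C^3$ function on $[-2,2]^n$ with the above bounds on its derivatives. Let $a_1,\dots,a_n,b$ be independent with density $e^{-|s|/\sigma}/2\sigma$, where $0<\sigma\le1$. Put $f_{a,b}=f+\langle a,x\rangle+\frac b2\|x\|^2$ on $\mathscr K$, and $\bar N=\mathbb E\,\#\operatorname{locmin}(f_{a,b})$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, the local minimizers of $f_{a,b}$ are counted, with certified completeness, in time*
$$\big(2n\kappa(1+\bar N)/\sigma\alpha\big)^{O(w^2)}.$$
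*Up to the factor $\log^{O(1)}(2/\varepsilon)$, they are listed at the same cost per minimizer.*

We finally turn to optimal control. With stage variables $z_0,\dots,z_T\in[-1,1]^d$, consider
$$\min\ \sum_{k=1}^Tc_k(z_{k-1},z_k)\quad\text{subject to}\quad g_{k,j}(z_{k-1},z_k)=0\ \text{ or }\ \le0,\tag{OC}$$
with at most $d$ constraints per stage. This covers discrete-time or discretized nonlinear dynamics, endpoint conditions, control bounds and obstacles. The data are $C^3$, given by evaluation programs, and bounded by $\kappa$ together with their first three differentials.

A local minimizer $z$ is *$\lambda$-regular* if the usual nondegeneracy conditions hold with margin $\lambda$:

- $|z|\le1-\lambda$, and the Jacobian $J$ of the active constraints satisfies $JJ^{\mathsf T}\succeq\lambda I$;
- each inequality constraint has value at most $-\lambda$ or multiplier at least $\lambda$;
- the Hessian $L$ of the Lagrangian satisfies $\xi^{\mathsf T}L\xi\ge\lambda\|\xi\|^2$ on $\ker J$.

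**Theorem 4.** *Suppose that all local minimizers of (OC) in the open cube are $\lambda$-regular. Their number is computed with $T(2d\kappa/\lambda)^{O(d^2)}$ evaluations and arithmetic operations, on integers of $O(dT\log(2d\kappa/\lambda))$ bits. They are listed to precision $\varepsilon$ in time $(T\log(2/\varepsilon))^{O(1)}(2d\kappa/\lambda)^{O(d^2)}$ per minimizer. Under ETH, the exponent $d^2$ is optimal up to a constant factor.*

**Corollary 5.** *Let $T\ge1$, and let $V\in C^3(\mathbb R\times\mathbb R^d)$ and its first three differentials be bounded by $\kappa$. Consider $\int_0^T(\frac12\|\dot\gamma\|^2+V(t,\gamma))\,dt$ on $H^1$ paths with given endpoints in $[-1,1]^d$. Suppose that every local minimizer satisfies $|\gamma(t)|\le1-\lambda$ and has second variation at least $\lambda\|\xi\|_{H^1}^2$. Then their exact number is computed with $T(2d\kappa/\lambda)^{O(d^2)}$ evaluations of $V$ and arithmetic operations.*

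**Related works.** Dynamic programming on graphs of small width is classical [3]. Combined with discretization, it yields approximate global optima of polynomial programs [4] and approximate equilibria of games on trees [13]. Del Pia and Khajavirad [9] study exact global minimization of box-constrained quadratics in terms of treewidth. Baharev, Domes and Neumaier [2] propose a numerical method for finding all well-separated solutions of sparse systems. None of these counts the exact solutions of a continuous problem in polynomial time.

The closest counting result is that of Cifuentes and Parrilo [5]. Their chordal networks count the solutions of sparse polynomial systems, efficiently when the equations inside each bag already have finitely many solutions and the resulting network is small. That hypothesis generally fails for gradient systems: already for a chain, a coordinate can take exponentially many values at the minimizers. Cucker, Krick, Malajovich and Wschebor [7] count real zeros at a cost governed by a condition number, on grids of exponential size. We know of no earlier solution to Problem 1, even for $w=2$.

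Computing a degree from signs goes back at least to Stenger [19]; see also [11]. Our weight is a coordinate form of the classical cup product of $n$ cocycles. Signed formulas that cancel overcounting also occur in Manning's enumeration of periodic orbits [15], and nondegenerate equilibria of chains are related to hyperbolic orbits in [1]. We borrow the evaluation of sums over permutations on tree decompositions [6], Kojima's form of the optimality conditions [14], the decay of inverses of band matrices [10], and the viewpoint of smoothed analysis [18].

## 2 An exact counting formula

By a standard transformation [8, Chapter 7], we may assume that $\mathcal T$ is rooted and has $O(wn)$ nodes, each with at most two children. We may also assume that the root bag is empty, and that each bag contains at most one index absent from the parent bag. This index is *forgotten* at the node.

Let $S_t$ be the intersection of $B_t$ with the parent bag, and $V_t$ the union of the bags in the subtree at $t$. Write $i\sim j$ if $i$ and $j$ lie in a common bag; in particular $i\sim i$.

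The following setting covers both Theorems 1 and 4.

**Definition 6.** Let $M\ge\max(w,10)$ be an integer and $\theta\in[1/M,1/8]$ the reciprocal of an integer. A *sparse system* consists of a map $F:\mathscr K\to\mathbb R^n$ and at most three symmetric $n\times n$ matrix functions $H^1,H^2,H^3$. Put $H^0(x)=\operatorname{diag}(1-|x_i|)$ and $\mu(x)=\min_\ell\lambda_{\min}(H^\ell(x))$. We require:

- **(S1)** Each index lies in at most $M$ bags. We have $F=\sum_tF_t$ and $H^\ell=\sum_tH^\ell_t$, where the terms attached to $t$ depend only on the coordinates in $B_t$ and have nonzero entries only at indices in $B_t$. These entries are bounded by $M$, are $M$-Lipschitz for $|\cdot|$, and can be evaluated to any accuracy.
- **(S2)** On $\{\mu>\theta\}$, the map $F$ is $C^1$, with $\det\mathrm dF>0$ and $|\mathrm dF^{-1}|\le M$. Moreover, $\mathrm dF$ is $M$-Lipschitz for $|\cdot|$ on each convex subset of this set.

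By (S1), $F$ is $M^2$-Lipschitz and $\mu$ is $M^3$-Lipschitz. Put $Z(c)=\{z:F(z)=0,\ \mu(z)\ge c\}$, and fix
$$r=M^{-4},\qquad h=M^{-14},\qquad\eta=2M^{-8},\qquad\rho=4M\eta\le r/100.$$

**Lemma 7.** *Let $\mu(x)\ge3\theta$.*

*(i) For $y,y'$ within distance $r$ of $x$, we have $|y-y'|\le2M|F(y)-F(y')|$. In particular, distinct points of $Z(3\theta)$ are more than $r$ apart.*

*(ii) If $|F(x)|\le2\eta$, then $F$ has a zero $z$ with $|z-x|\le\rho$ and $\mu(z)\ge\mu(x)-\theta$. If $x\in h\mathbb Z^n$, then $z$ can be approximated within $\varepsilon$ in time polynomial in $|\mathcal T|$, $\log M$ and $\log(1/\varepsilon)$.*

*Proof.* The ball $|y-x|\le r$ lies in $\{\mu>\theta\}$. Put $A=\mathrm dF(x)$. By (S2), the map $y\mapsto y-A^{-1}F(y)$ has Lipschitz constant at most $M^2r\le1/4$ on this ball, which gives (i). If $|F(x)|\le2\eta$, this map sends the ball into itself. Its fixed point $z$ satisfies $|z-x|\le4M\eta=\rho$, and $M^3\rho\le\theta$.

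Finite differences give a rational $\tilde A$ with $|\tilde A-A|\le1/(8M)$. The map $y\mapsto y-\tilde A^{-1}F(y)$ then has Lipschitz constant at most $1/2$. It suffices to iterate it $O(\log(2/\varepsilon))$ times, with errors at most $\min(\varepsilon,r)/8$ per step. ∎

Let $\mathscr G=h\mathbb Z^n\cap\mathscr K$. We tabulate once and for all approximations $\tilde F_t,\tilde H^\ell_t$ on the grid of each bag, the matrices being symmetric. Their entries are multiples of $h$ and have error at most $h$. Thus $\tilde F=\sum_t\tilde F_t$ satisfies $|\tilde F-F|\le Mh$ on $\mathscr G$.

Each index has at most $M^2$ neighbors for $\sim$. A greedy coloring therefore gives colors $\operatorname{col}(i)\in\mathbb Z/M^4\mathbb Z$ such that distinct indices with a common neighbor have distinct colors. Let $\lfloor v\rfloor_i$ be obtained by rounding every coordinate of $v$ down to the nearest $hk$ with $k\equiv\operatorname{col}(i)\pmod{M^4}$. Define
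$$s_i(v)=\mathbf 1\big[\tilde F_i(\lfloor v\rfloor_i)>0\big],\qquad\omega(v)=\det\big(s_i(v)-s_i(v-he_j)\big)_{i,j}.$$
This definition of $\omega$ is used for $v\in\mathscr G$ with $|v|\le1-\theta$, so that all rounded points lie in $\mathscr K$. We put $\omega=0$ at the other grid points.

Given $v$, let $\pi(j)$ be the index $i\sim j$ with $\operatorname{col}(i)\equiv v_j/h$, if there is one. It is unique by the choice of colors. The function $s_i$ only involves coordinates $j\sim i$, and subtracting $h$ from $v_j$ changes its rounding only if $v_j/h\equiv\operatorname{col}(i)$. Hence
$$\text{for }a\in\{0,1\}^n,\quad s_i(v-ha)\text{ depends only on the }a_j\text{ with }\pi(j)=i.\tag{1}$$
If $\pi$ is not a permutation, some $i$ has no preimage, and $\omega(v)=0$. Otherwise
$$\omega(v)=\operatorname{sgn}(\pi)\prod_{i=1}^n\big(s_i(v)-s_i(v-h\mathbf 1)\big).\tag{2}$$

The *cell* of $v$ is $v+[-h/2,h/2]^n$.

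**Lemma 8.** *If $\omega(v)\ne0$, then $|F(v)|\le\eta$. Let $U$ be a box that is a union of cells of grid points with $|v|\le1-\theta$. If $|F|>\eta$ on $\partial U$, then*
$$\sum_{v\in U\cap\mathscr G}\omega(v)=\deg(F,U,0).$$

*Proof.* For $x$ in the cell of $v$ and $a\in\{0,1\}^n$,
$$|\tilde F_i(\lfloor v-ha\rfloor_i)-F_i(x)|\le Mh+M^2(M^4+1)h\le\eta.$$
Consequently,
$$|F_i(x)|>\eta\ \Longrightarrow\ s_i(v-ha)=\mathbf 1[F_i(x)>0]\ \text{ for all }a.\tag{3}$$
Taking $x=v$ proves the first assertion, because row $i$ of the determinant then vanishes.

Choose a smooth $\phi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-h/4]$ and to $1$ on $[h/4,\infty)$. Put $\phi_1=1-\phi_0$. On the cell of $v$, define
$$\Phi_i(x)=\sum_{a\in\{0,1\}^n}s_i(v-ha)\prod_j\phi_{a_j}(x_j-v_j).$$
These formulas glue to a smooth map $\Phi:U\to[0,1]^n$.

By (1), on this cell $\Phi_i$ depends only on the $x_j$ with $\pi(j)=i$. If $\pi$ is not a permutation, some $\Phi_i$ is constant and $\det\mathrm d\Phi=0$. Otherwise each $\Phi_i$ depends on a single coordinate, and passes from $s_i(v-h\mathbf 1)$ to $s_i(v)$. In both cases the integral of $\det\mathrm d\Phi$ over the cell is $\omega(v)$. The area formula now gives
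$$\sum_{v\in U\cap\mathscr G}\omega(v)=\int_U\det\mathrm d\Phi=\int_{[0,1]^n}\deg(\Phi,U,y)\,dy.$$

At each $x\in\partial U$, some $|F_i(x)|$ exceeds $\eta$, and (3) gives $\Phi_i(x)=\mathbf 1[F_i(x)>0]$. Thus $\Phi(\partial U)\subset\partial[0,1]^n$, and the last integral equals $\deg(\Phi,U,\frac12\mathbf 1)$. Moreover, the segment from $F(x)$ to $\Phi(x)-\frac12\mathbf 1$ avoids $0$. Homotopy invariance of the degree completes the proof. ∎

**Proposition 9.** *Let $\chi:\mathscr G\to\{0,1\}$ equal $1$ where $\mu\ge7\theta$ and $0$ where $\mu\le5\theta$. If $Z(4\theta)=Z(8\theta)$, then*
$$\#Z(8\theta)=\sum_{v\in\mathscr G}\chi(v)\,\omega(v).$$

*Proof.* For $z\in Z(8\theta)$, let $U_z$ be the union of the cells of the grid points within $r/4$ of $z$. By Lemma 7(i), these boxes are disjoint and $z$ is the only zero in $U_z$. The same lemma gives $|F|\ge r/(16M)>\eta$ on $\partial U_z$. Since $\det\mathrm dF(z)>0$, Lemma 8 shows that the weights in $U_z$ sum to $1$.

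If $v\in U_z$ and $\omega(v)\ne0$, then $|F(v)|\le\eta$. Hence $|v-z|\le\rho$, so $\mu(v)\ge7\theta$ and $\chi(v)=1$.

Conversely, suppose $\chi(v)\omega(v)\ne0$. Then $\mu(v)>5\theta$ and $|F(v)|\le\eta$. By Lemma 7(ii), $v$ is within $\rho$ of some $z\in Z(4\theta)=Z(8\theta)$, so $v\in U_z$. ∎

## 3 Algorithms and complexity

### 3.1 Subroutines and algorithm description

An *automaton* reads $v\in\mathscr G$ from the leaves of $\mathcal T$ to the root. Its state at $t$ is determined by the coordinates of $v$ in $B_t$ and the states at the children. Its output is determined by the state at the root.

Our automata have $M^{O(w^2)}$ states per node, with transitions computable from the tables in time $M^{O(w^2)}$. A bounded number of them can be run in parallel within the same bounds. A state may also carry a rejection flag and a running sign. We use three subroutines.

- **Sums.** For each $i\in S_t$, store the contributions of the subtree to $\tilde F_i(v)$, $\tilde F_i(\lfloor v\rfloor_i)$ and $\tilde F_i(\lfloor v-h\mathbf 1\rfloor_i)$. They are multiples of $h$ bounded by $2M^2$. When $i$ is forgotten, its sums are complete. We can therefore test a bound on $|\tilde F(v)|$ and accumulate the product in (2). The last two sums are only needed when $|v|\le1-\theta$, a condition checked coordinate by coordinate.

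- **Sign.** Insert the arc $j\to\pi(j)$ at the highest node containing both ends. Reject if some $\pi(j)$ is undefined or some index receives two arcs. When $i$ is forgotten, reject unless it has one incoming and one outgoing arc. If these form a loop, delete it. Otherwise replace $j\to i\to k$ by $j\to k$ and flip the sign. The state is a sign and a partial injection of $S_t$. A cycle of length $\ell$ causes $\ell-1$ flips, so this recognizes whether $\pi$ is a permutation and computes its sign.

- **Margin$(c)$**, for $|c|\le1$. Do the following for each $H=H^\ell$. The state at $t$ is a symmetric matrix $X_t$ indexed by $S_t$. Form the sum $X$ of $\tilde H_t$ and the children's states. If no index is forgotten, put $X_t=X$. If $i$ is forgotten, reject unless the pivot $X_{ii}-c$ is positive, and let $X_t$ be
$$\Big(X_{jk}-\frac{X_{ji}X_{ik}}{X_{ii}-c}\Big)_{j,k\in S_t},$$
rounded symmetrically to multiples of $h$. Reject if an entry of $X_t$ exceeds $3M^2$ in absolute value.

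Let $\chi(v)=1$ if Margin$(6\theta)$ accepts $v$, and $\chi(v)=0$ otherwise. Call $v$ *good* if $\chi(v)=1$ and $|\tilde F(v)|\le\eta$.

A *configuration* $\xi$ at $t$ consists of grid values for the coordinates in $B_t$ and a state. Let $L(t,\xi)$ be the set of grid assignments to $V_t$ that produce $\xi$. It is a disjoint union
$$L(t,\xi)=\bigsqcup_{\xi',\xi''}L(t',\xi')\times L(t'',\xi'').\tag{4}$$
Here $\xi',\xi''$ range over the configurations of the children that are compatible with $\xi$ and lead to it. The two assignments are glued with the values on $B_t$, and missing children are omitted.

**Algorithm Count.**

1. Tabulate $\tilde F_t$ and $\tilde H^\ell_t$, and color the indices.
2. Combine the subroutines into an automaton with output $\chi\omega$.
3. Compute all $\#L(t,\xi)$ by (4), from the leaves upward.
4. Return the number of points with output $+1$ minus the number with output $-1$.

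**Algorithm List$(k,\varepsilon)$.**

1. Build an automaton that recognizes good points, with a single accepting configuration at the root.
2. Keep only the configurations that occur for some good point, and store such a point $v^\xi$ for each.
3. For each of them, from the leaves upward, compute a list of elements of $L(t,\xi)$. To do so, take up to $k$ products of the children's lists from each term of (4). Then remove duplicates, identifying points within distance $2\rho$, and truncate to $k$ elements.
4. Refine the points of the root list to precision $\varepsilon$ by Lemma 7.

### 3.2 Correctness and complexity

**Lemma 10.** *Margin$(c)$ accepts if $\mu(v)\ge c+\theta$, and rejects if $\mu(v)\le c-\theta$.*

*Proof.* Fix $H=H^\ell(v)$. Let $\Delta_t$ be the rounding error made at $t$, taken to be zero at nodes not yet processed. Put $\hat H=\sum_t(\tilde H_t+\Delta_t)$. At every moment,
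$$\|\hat H-H\|\le|\hat H-H|\le2M^2h<\theta.$$

Let $I_t=V_t\setminus S_t$, and let $\hat H^t$ be the part of the sum coming from the subtree at $t$. Indices in $I_t$ occur in no other bag, so the corresponding rows of $\hat H^t$ and $\hat H$ coincide. By induction, the pivots met in this subtree are those of Gaussian elimination on $A=(\hat H-cI)_{I_tI_t}$, and
$$X_t=\hat H^t_{S_tS_t}-C^{\mathsf T}A^{-1}C,\qquad C=\hat H_{I_tS_t}.$$

If the automaton accepts, all pivots are positive. Then $\hat H\succ cI$ and $\lambda_{\min}(H)>c-\theta$.

If $\lambda_{\min}(H)\ge c+\theta$, then $\hat H\succ cI$ at every moment. The pivots are therefore positive, and $0\preceq C^{\mathsf T}A^{-1}C\preceq(\hat H-cI)_{S_tS_t}$. The entries of $\hat H$ and $\hat H^t$ are bounded by $M^2+1$, so those of $X_t$ are bounded by $3M^2$. No rejection occurs. ∎

**Proposition 11.** *(a) If $Z(4\theta)=Z(8\theta)$, Count returns $\#Z(8\theta)$. It uses $|\mathcal T|M^{O(w)}$ evaluations with error $M^{-O(1)}$, and $|\mathcal T|M^{O(w^2)}$ arithmetic operations on integers of $O(n\log M)$ bits.*

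*(b) There is a set $\mathscr Z$ with $Z(8\theta)\subset\mathscr Z\subset Z(4\theta)$ such that List approximates $\min(k,\#\mathscr Z)$ distinct elements of $\mathscr Z$, in time $k(|\mathcal T|\log(2/\varepsilon))^{O(1)}M^{O(w^2)}$.*

*Proof.* Part (a) follows from Proposition 9, Lemma 10 and (4). There are $M^{O(w^2)}$ configurations per node, and all cardinalities are at most $\#\mathscr G=M^{O(n)}$.

For (b), a good point $v$ satisfies $\mu(v)>5\theta$ and $|F(v)|\le2\eta$. By Lemma 7, it is within $\rho$ of a unique $z(v)\in Z(4\theta)$. Let $\mathscr Z$ be the set of these zeros. A grid point nearest to an element of $Z(8\theta)$ is good, so $Z(8\theta)\subset\mathscr Z$. Two good points with the same zero are within $2\rho$, and two with different zeros are more than $r-2\rho$ apart.

Step 2 takes one upward and one downward pass. For a retained configuration $\xi$ and $u\in L(t,\xi)$, replace the $V_t$-coordinates of $v^\xi$ by $u$. The resulting point $\hat u$ is good, since the states outside the subtree do not change. Hence $|u-u'|\le2\rho$ is an equivalence relation on $L(t,\xi)$: it says that $z(\hat u)=z(\hat u')$.

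Within one term of (4), two products are equivalent exactly when their respective factors are. By induction, each list consists of inequivalent elements, and it either has $k$ elements or meets every class. At the root, the classes correspond to $\mathscr Z$.

It remains to remove duplicates without comparing all pairs. For each candidate $u$, compute $y$ within $r/(8(n+1))$ of $z(\hat u)$, and form the keys
$$\Big(\ell,\ \Big\lfloor\frac{2y}r+\frac\ell{n+1}\mathbf 1\Big\rfloor\Big),\qquad0\le\ell\le n.$$
For two candidates with the same zero, each coordinate distinguishes their keys for at most one $\ell$. So they share a key. Conversely, candidates that share a key have zeros less than $r$ apart, hence equal. A dictionary of keys removes duplicates at polynomial cost per candidate. ∎

*Proof of Theorem 1.* Let $x_B$ denote $x$ with the coordinates outside $B$ set to zero, and put $f_t(x)=f(x_{B_t})-f(x_{S_t})$. We claim that $f=f(0)+\sum_tf_t$.

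Set the coordinates to zero one at a time, in the order in which a post-order traversal forgets them. When $i$ is forgotten at $t$, all indices of $S_t$ remain, and they include all remaining neighbors of $i$ in the interaction graph. Since $\partial_if$ depends only on $x_i$ and these neighbors' coordinates (the others being already zero or irrelevant), the amount subtracted at that step is $f_t(x)$. This proves the claim.

Take $F_t=\nabla f_t$, $H^1_t=\mathrm d^2f_t$ and $\theta=\lambda/8$, so that $\mu=\mu_f$. Finite differences inside $\mathscr K$ evaluate these terms from $\Gamma$, with polynomially smaller noise. Where $\mu>\theta$, the matrix $\mathrm dF=\mathrm d^2f$ is positive definite and $|\mathrm dF^{-1}|\le\sqrt n/\theta$. It is also $n\kappa$-Lipschitz for $|\cdot|$. Thus (S1) and (S2) hold with $M=Q^{O(1)}$, and Proposition 11 applies. ∎

### 3.3 Adaptive algorithm

*Proof of Theorem 3(a).* For $\lambda=1/2,1/4,\dots$, build the sparse system above. Use (4) to decide whether some $v\in\mathscr G$ satisfies $|\tilde F(v)|\le2\lambda$, is accepted by Margin$(-2\lambda)$, and is rejected by Margin$(2\lambda)$. Return the first $\lambda$ for which there is no such point.

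If $\delta(f)\le\lambda$, a grid point nearest to a point realizing $\delta(f)$ has these properties, by Lemma 10. Conversely, the existence of such a grid point implies $\delta(f)\le3\lambda$. The returned value therefore satisfies $\delta(f)/6\le\lambda<\delta(f)$, which gives the time bound.

At an interior local minimizer, $\nabla f=0$ and $\mu_f\ge0$. Hence $\mu_f\ge\delta(f)>\lambda$ there. ∎

*Proof of Theorem 3(b).* The perturbation does not change the interaction graph. Put $\Lambda=1+\ln(2(n+1)/\alpha)$. With probability at least $1-\alpha/2$, both $|a|$ and $|b|$ are at most $\Lambda-1$. The derivatives of $f_{a,b}$ on $\mathscr K$ are then bounded by $\kappa+2\sqrt n\Lambda$. Set
$$\tau=\frac\sigma{n(\Lambda+3)},\quad u_0=\frac\tau{4\kappa n},\quad\nu=\frac{\alpha u_0}{800(1+\bar N)},\quad s=\frac{\nu^2}{8\kappa},\quad\delta_0=\frac s{n^{3/2}}.$$
By part (a) and Theorem 1, it suffices to prove
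$$P:=\mathbb P\big(\delta(f_{a,b})\le\delta_0,\ |b|\le\Lambda-1\big)\le\alpha/2.$$

*Step 1: the density of minimizers.* Let $p_1$ and $p_n$ be the densities of $b$ and $a$. Define
$$\Psi(x,b)=\det(\mathrm d^2f(x)+bI)\ \mathbf 1[\mathrm d^2f(x)+bI\succ0]\ p_1(b)\,p_n(\nabla f(x)+bx).$$
The area formula for $x\mapsto-\nabla f(x)-bx$, that is, the Kac–Rice formula, gives $\iint_{\mathscr K\times\mathbb R}\Psi\le\bar N$. For $x\in[-2,2]^n$, $x'\in\mathscr K$ and $|b|\le\Lambda$, we have
$$\kappa\|x-x'\|\le v\le\tau\ \Longrightarrow\ \Psi(x',b+v)\ge e^{-1}\Psi(x,b).\tag{5}$$
Indeed, the matrix increases in the semidefinite order. The arguments of the two densities move by at most $n(\Lambda+3)v\le\sigma$ in total $\ell^1$ norm.

*Step 2: a small $\delta$ forces mass near degeneracy.* Consider the pairs $(x,b')$ with $|x|\le1+\nu$, $|b'|\le\Lambda$ and $\mathrm d^2f(x)+b'I\succ0$. Let $W_1$ be the subset where the least eigenvalue of this matrix is at most $2\nu$. Let $W_2$ be the subset where $|x|\ge1-\nu$, and put $W=W_1\cup W_2$.

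Suppose that the event defining $P$ holds, and let $x_0$ realize $\delta(f_{a,b})$. Write $G=\nabla f_{a,b}$, so that $\|G(x_0)\|\le s/n$. On the Euclidean ball of center $x_0$ and radius $\nu/4\kappa$, we have $\mathrm dG\succeq-\frac\nu2I$ and $(x,b+\nu)\in W$. The map
$$Y(x)=G(x)-G(x_0)+\nu(x-x_0)$$
is the gradient of a $\frac\nu2$-strongly convex function on this ball. It is therefore injective, and its image contains the open ball $\mathscr B_s$ of center $0$ and radius $s$.

Expanding $\|Y\|^2$ and using $\langle G(x)-G(x_0),x-x_0\rangle\ge-\frac\nu2\|x-x_0\|^2$ gives $\|Y(x)\|\ge\|G(x)-G(x_0)\|$. With $s'=(1+1/n)s$, a change of variables yields
$$\operatorname{vol}\mathscr B_s\le\int\mathbf 1[(x,b+\nu)\in W]\ \mathbf 1[\|G(x)\|\le s']\ \det(\mathrm d^2f(x)+(b+\nu)I)\,dx.$$

Take expectations. The condition $\|G(x)\|\le s'$ confines $a$ to a ball of volume at most $e\operatorname{vol}\mathscr B_s$. Since $4n\nu\le\sigma$, on that ball we have
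$$p_1(b)p_n(a)\le e\,p_1(b+\nu)\,p_n(\nabla f(x)+(b+\nu)x).$$
Thus $P\le e^2\iint_W\Psi$.

*Step 3: this mass is small.* For $\nu\le u\le u_0$ and $\tau/2\le v\le\tau$, the map $(x,b)\mapsto(x/(1+u),b+v)$ sends $W$ into $\mathscr K\times\mathbb R$. Its Jacobian is at least $1/e$, and (5) applies. The integral of $\Psi$ over the image of $W_i$ is therefore at least $e^{-2}\iint_{W_i}\Psi$.

Taking $u=\nu$ and values of $v$ spaced by $2\nu$ gives at least $\tau/4\nu$ disjoint images of $W_1$. Taking $v=\tau$ and values of $u$ spaced by $3\nu$ gives at least $u_0/6\nu$ disjoint images of $W_2$. Hence
$$P\le e^4\Big(\frac{4\nu}\tau+\frac{6\nu}{u_0}\Big)\bar N\le\frac{400\,\nu\bar N}{u_0}\le\frac\alpha2.\qquad∎$$

## 4 Application to optimal control

To obtain a linear dependence on $T$, we need a sparse system whose constant $M$ does not depend on $T$. We use a weak form of the estimate in [10].

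**Lemma 12.** *Suppose $A_{ij}=0$ for $|i-j|>b$, where $b\ge1$, and $\|A\|,\|A^{-1}\|\le R$. Then $|A^{-1}|=O(bR^8)$.*

*Proof.* We have $A^{-1}=\sum_{j\ge0}R^{-2}(I-R^{-2}A^{\mathsf T}A)^jA^{\mathsf T}$. The $j$-th term has operator norm at most $(1-R^{-4})^j$ and $O(b(j+1))$ nonzero entries per row. ∎

*Proof of the upper bounds in Theorem 4.* Call a quantity *moderate* if it is bounded by $(2d\kappa/\lambda)^{O(1)}$. Let $c$ be the total cost and $g=(g_a)$ the vector of all constraints. At a $\lambda$-regular minimizer, the active multipliers are $-(JJ^{\mathsf T})^{-1}J\nabla c$. By Lemma 12, their maximum norm is bounded by a moderate $R\ge\kappa$.

Introduce one unknown $y_a\in[-2R,2R]$ per constraint, and take $x=(z,y/2R)$ as the point of the cube. Put $y_a^+=y_a$ for equalities, $y_a^+=\max(y_a,0)$ for inequalities, and $y^-=y-y^+$. Kojima's map [14] is
$$F=\Big(\nabla c+\sum_ay_a^+\nabla g_a,\ \ y^--g\Big).$$
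Its zeros encode the Karush–Kuhn–Tucker points. The value $y_a$ is the multiplier of an active constraint, or the value of an inactive one.

Put $\theta=\lambda/16$ and $L=\mathrm d^2c+\sum_ay_a^+\mathrm d^2g_a$. Let $D$ be diagonal, with entry $1$ for an equality and $\min(1,y_a^+/\theta)$ for an inequality. With $\beta$ chosen below, define
$$H^1=L+\beta\,\mathrm dg^{\mathsf T}D^2\,\mathrm dg,\qquad H^2=D\,\mathrm dg\,\mathrm dg^{\mathsf T}D+I-D^2,\qquad H^3=\operatorname{diag}(|y_a|),$$
where $H^3$ is indexed by the inequalities. Pad each matrix with an identity block.

Use a path of bags, each containing the unknowns of three consecutive stages. In the normal form of Section 2, it has $O(dT)$ nodes and width $O(d)$, and each index lies in $O(d)$ bags. For moderate $\beta$, (S1) holds with a moderate constant.

Where $\mu>\theta$, every inequality has $|y_a|>\theta$. Then $D$ selects the equalities and the inequalities with $y_a>0$. Let $J$ be their Jacobian and $J'$ that of the other constraints. We obtain $H^1=L+\beta J^{\mathsf T}J$ and $H^2=JJ^{\mathsf T}\oplus I$. Up to the positive scaling of $y$ and a simultaneous reordering of rows and columns,
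$$\mathrm dF=\begin{pmatrix}L&J^{\mathsf T}&0\\-J&0&0\\-J'&0&I\end{pmatrix}.$$
Subtracting $\beta J^{\mathsf T}$ times the second block row from the first replaces $L$ by $H^1$. So the determinant is $\det H^1\cdot\det(J(H^1)^{-1}J^{\mathsf T})>0$. The same block elimination shows that $\|\mathrm dF^{-1}\|$ is moderate.

When the unknowns are ordered by stage, $\mathrm dF$ has bandwidth $O(d)$. Lemma 12 shows that $|\mathrm dF^{-1}|$ is moderate as well. On convex subsets of $\{\mu>\theta\}$, the signs of the $y_a$ for inequalities are constant, so $\mathrm dF$ has a moderate Lipschitz constant. This proves (S2).

At a $\lambda$-regular minimizer, decompose $\xi=\xi_0+\xi_1$ orthogonally, with $\xi_0\in\ker J$. Then
$$\xi^{\mathsf T}H^1\xi\ge\lambda\|\xi_0\|^2-2\|L\|\|\xi_0\|\|\xi_1\|+(\beta\lambda-\|L\|)\|\xi_1\|^2.$$
Since $\|L\|$ is moderate, a moderate $\beta$ makes this at least $\frac\lambda2\|\xi\|^2$. The corresponding zero of $F$ therefore lies in $Z(8\theta)$.

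Conversely, a point of $Z(4\theta)$ satisfies strict complementarity and the second-order sufficient condition, with independent active gradients. It gives a strict local minimizer $z$ and is determined by $z$. Under our hypothesis, $Z(4\theta)=Z(8\theta)$ is thus in bijection with the local minimizers. Apply Proposition 11. ∎

*Proof of Corollary 5.* We use broken extremals, as in Morse theory. Divide $[0,T]$ into $\lceil3\kappa T\rceil$ equal intervals of length $\tau$, with nodes $t_k$. By Poincaré's inequality, the action on each interval is strongly convex among paths with given endpoints $a,b$. Let $c_k(a,b)$ be its minimum.

The minimizing path is the fixed point of $\gamma\mapsto\ell_{a,b}+\mathcal R\nabla V(\cdot,\gamma)$. Here $\ell_{a,b}$ is the affine path, and $\mathcal R$ is the Dirichlet inverse of $d^2/dt^2$, of norm $\tau^2/8$ on continuous functions. This map contracts by a factor at most $1/8$. The path is therefore a $C^2$ function of $(a,b)$ with moderate derivatives, and so is $\nabla c_k=(-\dot\gamma(t_{k-1}),\dot\gamma(t_k))$. Iterating the contraction with Riemann sums evaluates $c_k$ within $\epsilon$ in time $(2d\kappa/\epsilon)^{O(1)}$.

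A local minimizer of the action minimizes on each interval, and broken extremals depend continuously on their nodes. Hence the local minimizers of the action correspond bijectively to those of $\sum c_k$, viewed as a function of the interior nodes.

The Hessian of this sum at a vector $(\xi_k)$ is the minimum of the second variation over all $\xi$ with $\xi(t_k)=\xi_k$. It is at least $\frac12\lambda\tau\sum\|\xi_k\|^2$, because $\|\xi(t_k)\|^2\le(2/\tau)\|\xi\|^2_{H^1(t_{k-1},t_k)}$. Apply Theorem 4 without constraints; counting only requires evaluations of moderate accuracy. ∎

## 5 Lower bounds

ETH and the sparsification lemma [12] give $c_0>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{c_0m})$. The functions below are piecewise polynomial and can be evaluated exactly in polynomial time.

*Proof of Theorem 2(a).* Let $p=\lfloor(w-1)/2\rfloor$. For each clause with literals $\ell_1,\ell_2,\ell_3$, introduce two Boolean slack variables $s',s''$ and the residual $\ell_1+\ell_2+\ell_3-1-s'-s''$. The formula is satisfiable exactly when all residuals vanish at some $s\in\{0,1\}^N$, where $N\le5m$.

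Split the residuals into $p^2$ groups of at most $q=\lceil m/p^2\rceil$. Combine each group with weights $1,4,4^2,\dots$. Residuals have absolute value at most $3$, so a combination vanishes only if all its residuals do. Arrange the combinations in a $p\times p$ matrix $A(s)$. It is affine in $s$, with integer coefficients $O(4^q)$. Put
$$P(s)=\begin{pmatrix}I&2A(s)\\2A(s)^{\mathsf T}&I\end{pmatrix}.$$
For Boolean $s$, this matrix is congruent to $I$ modulo $2$, hence invertible. It equals $I$ if $A(s)=0$. Otherwise it has a negative principal minor of order two.

Let $\psi(y)=(y^2-\frac14)^2$. Fix a $C^3$ piecewise polynomial $\phi$ with values in $[0,1]$, equal to $0$ for $y\le1/8$ and to $1$ for $y\ge3/8$. On $[-1,1]^{N+2p}$, define
$$f(y,z)=\sum_{j=1}^N\psi(y_j)+\frac\epsilon2\,z^{\mathsf T}P\big(\phi(y_1),\dots,\phi(y_N)\big)z.$$
Choose an integer $1/\epsilon=(2mp)^{O(1)}4^q$ so that the first three differentials of the last term are bounded by $1/20$. Since $P$ is affine, the bags $\{y_j,z_1,\dots,z_{2p}\}$ form a decomposition of width at most $w$.

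On $[1/8,3/8]$ we have $|\psi'|>1/20$, so no coordinate $y_j$ of a critical point lies there. Thus $\phi$ is locally constant at each $y_j$. It follows that $y_j\in\{0,\pm\frac12\}$ and $z=0$. The Hessian is $\operatorname{diag}(\psi''(y_j))\oplus\epsilon P$, so $f$ is Morse.

The local minimizers are exactly the points $(y,0)$ with $y\in\{\pm\frac12\}^N$ and $A(\phi(y))=0$. They have margin at least $\epsilon$. Hence $f$ is $\epsilon$-nondegenerate, with $Q=(2mp)^{O(1)}4^{m/p^2}$. Since $w\le4p$, an algorithm with time $O(Q^{cw^2})$ would solve 3-SAT in time $2^{O(cm)}$ times a polynomial in $m$. For a small absolute $c$, this contradicts ETH. ∎

This also proves the last assertion of Theorem 4. View $y_j$ as a control at time $j$, replace $z$ by a state subject to $z_j=z_{j-1}$, and assign the cost $y_0^2$ to the unused initial control. We obtain an instance of (OC) with $T=N$ and $d=2p+1$. The matrix $JJ^{\mathsf T}$ is the discrete Dirichlet Laplacian, and the local minimizers are $\epsilon/(N+1)^2$-regular. The same estimate excludes time $O((Td\kappa/\lambda)^{cd^2})$.

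*Proof of Theorem 2(b).* A binary constraint satisfaction instance on a graph $G=([n],E)$ specifies relations $R_{ij}\subset\{1,\dots,D\}^2$. It asks for values $a_i$ with $(a_i,a_j)\in R_{ij}$ on every edge. By Marx [16], under ETH this problem has no polynomial-time algorithm on any recursively enumerable class of graphs of unbounded treewidth.

Fix a nonincreasing $C^3$ piecewise polynomial $\zeta$, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/9,\infty)$. Put
$$\Theta(u,v)=\zeta(u^2+v^2)\,(u^3+v^3-u-v).$$
In the coordinates $\xi=2Dx$, and with $\epsilon=1/(8n)$, define
$$f_{ij}=\xi_i+\xi_j+\sum_{(a,b)\in R_{ij}}\Theta(\xi_i-a,\xi_j-b),\qquad f=\sum_{ij\in E}f_{ij}-3\epsilon^2\sum_i\deg(i)\,\xi_i.$$
An isolated vertex contributes an additional term $\xi_i^2$ and is ignored below.

The bumps in $f_{ij}$ have disjoint supports. Away from them, $(\partial_i+\partial_j)f_{ij}=2$. On a bump, with local coordinates $(u,v)$, this derivative is
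$$2(1-\zeta)+3\zeta\cdot(u^2+v^2)-2\zeta'\cdot(u+v)^2(1-u^2+uv-v^2).$$
It is therefore nonnegative everywhere, and at least $3/16$ outside the open discs of radius $1/4$ around the allowed pairs.

At a critical point, summing all partial derivatives gives
$$\sum_{ij\in E}(\partial_i+\partial_j)f_{ij}=6\epsilon^2\,\#E<3/16.$$
Every pair $(\xi_i,\xi_j)$ thus lies in one of those discs, and the nearest integers $a_i$ form a solution of the instance. Near such a point,
$$f=\sum_i\deg(i)\big((\xi_i-a_i)^3-3\epsilon^2\xi_i\big)+\text{constant}.$$
The critical points are therefore exactly the points $\xi_i=a_i\pm\epsilon$, where $a$ is a solution. All are nondegenerate, and each solution gives one local minimizer, of margin at least $1/(4n)$.

The interaction graph is contained in $G$, and $Q=(2nD)^{O(1)}$. An algorithm with time $Q^{O(1)}$ would contradict Marx's theorem. ∎
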